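# The Price of a Misspecified Sensitivity Parameter in Confounding-Robust Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounding-robust policy learning minimizes a worst-case value under the marginal sensitivity model. It therefore needs a sensitivity parameter $\Gamma$ that the data cannot reveal. We determine what a wrong $\Gamma$ costs, for outcomes in $[0,1]$, $K$ treatments, and arbitrary policy classes. We obtain three results. (1) We compute exactly the largest possible cost of being wrong by a factor $r$, integrated over $\log\Gamma$. It is of second order in $\log r$ without any margin condition. By this measure, understating $\Gamma$ is cheaper than overstating it for two treatments, and more expensive for three or more. (2) We compute exactly how well $m$ policies can serve all $\Gamma\in[\Gamma_-,\Gamma_+]$. For two treatments, the minimax error is $\frac1{2m}\big(1-(\frac{1+\Gamma_-}{1+\Gamma_+})^{1/m}\big)$. (3) We show that tolerating a relative error of order $\eta$ in $\Gamma$ improves the minimax learning rate from $\sqrt{\Gamma/n}$ to $\min\{\sqrt{\Gamma/n},\Gamma/(\eta n)\}$.

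## 1 Introduction

Treatment policies in medicine and public policy are often learned from records that omit some confounders. A common safeguard is to assume the marginal sensitivity model (MSM) of Tan (2006), in which hidden variables change the odds of treatment by at most a factor $\Gamma$. One then selects the policy with the best worst case. Hess et al. (2026) develop such a method for discrete treatments.

The correct $\Gamma$ is never known. Hess et al. examine this issue in one simulation (their Figure 3), where they generate data with parameter $7$ and train with values from $1$ to $100$. Their policy performs well even far from the generating value. This raises a general question: *how much can the choice of $\Gamma$ matter for the policy?*

In this paper, we answer the question with exact minimax formulas. At a single value of $\Gamma$, a small error can cost as much as it moves the bound. However, no distribution can be this sensitive at many values of $\Gamma$, because all values draw on one finite budget.

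Our analysis starts from two properties of the worst-case value. It is concave in $\Gamma$, and the bounds of all $K$ treatments together can rise by at most $K-1$. We turn these properties into inequalities along the path of optimal policies. We then construct distributions that attain the inequalities in the limit.

We make three **contributions**: (i) We derive the *exact total price* of misspecification for every error factor and every number of treatments. (ii) We derive the *exact error of the best menu* of $m$ policies for two treatments, and the optimal bound that does not depend on $K$. (iii) We give *learning guarantees* that hold for all $\Gamma$ at once, with a matching lower bound.

## 2 Related work

Two literature streams are closest to our question. Supplement A credits further ideas used in the proofs.

**Confounding-robust policy learning:** Sharp MSM bounds for a single treatment are due to Dorn & Guo (2023); see also Dorn et al. (2024) and Frauen et al. (2023). Kallus & Zhou (2021), Jin et al. (2025), and Hess et al. (2026) give learning guarantees for a prespecified $\Gamma$. Kallus & Zhou also plot the worst case at one $\Gamma$ of a policy trained at another, as a calibration tool. We bound the gaps in such plots over all distributions.

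**Approximate solution paths:** On a fixed interval, $O(\varepsilon^{-1/2})$ solutions suffice for an optimization problem that is concave in a parameter, and this order is optimal (Rote, 1992; Giesen et al., 2012; see also Mairal & Yu, 2012). Magnanti & Stratila (2004) treat multiplicative errors, and Gupta et al. (2023) study small portfolios of solutions for families of objectives. The exponent in our menu bound is thus classical. The new part is the exact value for every $m$ and every range.

**Research gap:** We know of no earlier result that determines the cost of a misspecified $\Gamma$ for the learned policy, its dependence on the number of treatments, or its trade-off with the sample size.

## 3 Problem setup

**Data:** We observe covariates $X$, a treatment $A\in\{0,\dots,K-1\}$ with $K\ge2$, and an outcome $Y\in[0,1]$. Smaller outcomes are preferred. We write $k=K-1$, $e(a,x)=p(A=a\mid X=x)>0$, and $S(y\mid a,x)=p(Y>y\mid A=a,X=x)$.

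**Worst-case value:** For $\Gamma\ge1$ and $t\in[0,1]$, let
$$g_\Gamma(t)=\min\{\Gamma t,\;1-(1-t)/\Gamma\}.$$
For $\Gamma>1$, the first term is the minimum exactly when $(1+\Gamma)t\le1$. The sharp MSM upper bound on $\mathbb E[Y[a]\mid X=x]$ is
$$Q_\Gamma(a,x)=\int_0^1\Big[e(a,x)\,S(y\mid a,x)+\big(1-e(a,x)\big)\,g_\Gamma\big(S(y\mid a,x)\big)\Big]\,dy. \tag{1}$$
This is the formula of Dorn et al. (2024) written with survival functions, and it also covers discrete outcomes. The objective of Hess et al. is
$$V_\Gamma(\pi)=\mathbb E\sum_a\pi(a\mid X)\,Q_\Gamma(a,X). \tag{2}$$
We take (1) and (2) as definitions.

An *instance* is a distribution together with a policy class $\Pi$. Let $v(\Gamma)=\inf_{\pi\in\Pi}V_\Gamma(\pi)$. We assume that the infimum is attained, and let $\pi_\Gamma$ be any minimizer.

**Objective:** Suppose that $\Gamma^*$ is the correct parameter. The true value of a policy is not identified, so we judge $\pi$ by its *excess*
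$$\mathrm{ex}_{\Gamma^*}(\pi)=V_{\Gamma^*}(\pi)-v(\Gamma^*).$$
The *total price* of an error factor $r=\Gamma^*/\Gamma$ is
$$\mathcal T(r)=\int_{\max\{1,1/r\}}^\infty \mathrm{ex}_{r\Gamma}(\pi_\Gamma)\,\frac{d\Gamma}{\Gamma}.$$
Thus $r<1$ means that we overstate confounding, and $r>1$ means that we understate it. Integrals are outer integrals if ties are broken nonmeasurably.

The *menu error* on a range $1\le\Gamma_-<\Gamma_+$ is
$$\mathcal E_m=\inf_{\pi^1,\dots,\pi^m\in\Pi}\ \sup_{\Gamma\in[\Gamma_-,\Gamma_+]}\ \min_{i\le m}\mathrm{ex}_\Gamma(\pi^i).$$
It applies when an analyst prepares $m$ policies and a decision-maker chooses $\Gamma$ afterwards.

## 4 Sharp prices and optimal menus

We first compute the price of a wrong $\Gamma$ (Section 4.1) and the error of a menu (Section 4.2). We then turn to finite samples (Section 4.3) and to policy improvement (Section 4.4).

### 4.1 The price of misspecification

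At a single pair of parameters, the price can be of first order.

**Proposition 4.1.** *Let $1\le s<s'$. Over all instances with $K$ treatments, the suprema of $\mathrm{ex}_{s}(\pi_{s'})$ and of $\mathrm{ex}_{s'}(\pi_{s})$ both equal $(s'-s)/(1+s')$.*

*Proof.* See Supplement B.1. ∎

Integrating this bound over $\log\Gamma$ gives infinity. Our first theorem gives the correct total.

**Theorem 4.2.** *For every $K=k+1\ge2$ and $r>0$, the supremum of $\mathcal T(r)$ over all instances with $K$ treatments is*
$$\Phi_K(r)=\begin{cases} r-1-\log r, & 0<r\le k,\\[2pt] (k-1)(1+\log r)-k\log k, & k\le r\le e^{k-1},\\[2pt] k\log\dfrac{r}{1+\log r}, & r\ge e^{k-1}.\end{cases}$$
*The supremum is the same over finite classes of deterministic policies.*

*Proof.* See Supplement B.2. ∎

The theorem has three implications.

First, $\Phi_K(r)\sim\frac12\log^2r$ as $r\to1$. If $\log\Gamma$ is random with density at most $b$ on the range of integration, the expected price is at most $b\,\Phi_K(r)$. This second-order guarantee needs no smoothness, margin, or complexity assumption.

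Second, overstating $\Gamma$ by a factor $\kappa$ has total price below $\log\kappa$ for every $K$. Understating it can cost $\kappa-1-\log\kappa$ once there are at least $\kappa+1$ treatments.

Third, the cheaper direction changes between two and three treatments. For every $\kappa>1$,
$$\Phi_2(\kappa)<\Phi_2(1/\kappa),\qquad \Phi_K(\kappa)>\Phi_K(1/\kappa)\quad(K\ge3). \tag{3}$$
This comparison concerns the policy only. A bound reported with an understated $\Gamma$ need not be valid.

### 4.2 Optimal menus of policies

Let $\rho=(1+\Gamma_-)/(1+\Gamma_+)$ and $L=\log(\Gamma_+/\Gamma_-)$.

**Theorem 4.3.** *Let $m\ge1$.*

*(i) For $K=2$ and every range, the supremum of $\mathcal E_m$ over all instances is*
$$\frac{1-\rho^{1/m}}{2m}.$$

*(ii) For every $K$ and every instance,*
$$\mathcal E_m\le\frac1{1+m\coth\big(L/(2m)\big)}.$$
*No smaller bound that depends only on $m$ and $L$ is valid. For each fixed $K$ and range, this bound is within a factor $1+\sqrt2$ of the supremum.*

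*Proof.* See Supplement B.3. ∎

The number of policies needed for accuracy $\varepsilon$ in the worst case is therefore of order
$$1+\min\{\sqrt{L/\varepsilon},\,1/\varepsilon\},$$
however rich the policy class is.

The usual practice is to train on a grid chosen in advance. This is much less accurate, but one more round of training restores the order $L/m^2$. Let $\partial$ denote the right derivative in $\Gamma$, and define the *intercept*
$$\iota(\Gamma)=V_\Gamma(\pi_\Gamma)-\Gamma\,\partial V_\Gamma(\pi)\big|_{\pi=\pi_\Gamma}.$$

> **Algorithm 1: Two-round menu.**
> 1. Compute $\pi_{\Gamma_j}$ and $\iota(\Gamma_j)$ at $\Gamma_j=\Gamma_-e^{jL/m}$ for $j=0,\dots,m$.
> 2. Cut $[\Gamma_{j-1},\Gamma_j]$ into $n_j=1+\lfloor m(\iota(\Gamma_j)-\iota(\Gamma_{j-1}))\rfloor$ pieces of equal logarithmic length. Compute the optimal policy at each new endpoint.
> 3. Serve each $\Gamma$ with the policy of the nearest trained value $\Gamma'\ge\Gamma$.

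**Proposition 4.4.** *Algorithm 1 solves at most $2m+1$ policy optimization problems and has excess at most $L/m^2$ on the whole range. In contrast, the policies trained at any $m$ values fixed in advance have worst-case menu error at least $\frac14(1-\rho^{1/(m+1)})$.*

*Proof.* See Supplement B.4. ∎

### 4.3 Learning guarantees

We now show that a small change of $\Gamma$ absorbs the first-order estimation error.

Let $\hat p$ be any estimate of the conditional law of $(A,Y)$ given $X$, with outcomes in $[0,1]$. Its squared Hellinger error is $H^2=\mathbb E_X\int(\sqrt{dp}-\sqrt{d\hat p})^2$. Define $\hat V_\Gamma$, $\hat v$, and $\hat\pi_\Gamma$ from $\hat p$ and the true law of $X$. If $\Pi$ contains all policies, then $\hat\pi_\Gamma$ minimizes $\hat Q_\Gamma(\cdot,x)$ pointwise, and the law of $X$ is not needed.

**Theorem 4.5.** *Assume $e,\hat e\ge c>0$, and let $\delta\ge32H^2/c$ be positive. Simultaneously for all $\Gamma\ge1$ and $\eta\in(0,1]$,*
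$$V_\Gamma\big(\hat\pi_{(1+\eta)\Gamma}\big)\le v\big((1+\eta)^2\Gamma\big)+\frac{3\Gamma\delta}{\eta},\qquad \mathrm{ex}_\Gamma(\hat\pi_\Gamma)\le4\sqrt{\Gamma\delta}. \tag{4}$$
*Moreover,*
$$\int_1^\infty\frac{\mathrm{ex}_\Gamma(\hat\pi_\Gamma)^2}{\Gamma\delta}\,\frac{d\Gamma}\Gamma\le24. \tag{5}$$
*If $\delta\le1$, a menu of at most $13\,\delta^{-1/4}$ policies, determined by $\hat V$ and $\delta$, has excess at most $5\sqrt{\Gamma\delta}$ at every $\Gamma\ge1$.*

*Proof.* See Supplement B.5. ∎

By (5), the excess can be of order $\sqrt{\Gamma\delta}$ only on a set of bounded logarithmic measure.

As an example, take a known family of $2^d$ conditional laws that contains the truth and has propensities at least $c$. Maximum likelihood gives $\mathbb EH^2\le2(1+d\log2)/n$. With $\varepsilon_n=\Gamma d/(cn)$, the two error terms in (4) then have expectations of order $\varepsilon_n/\eta$ and $\sqrt{\varepsilon_n}$. The smaller of the two is optimal.

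**Theorem 4.6.** *Let $K=2$, $c\in(0,\frac12]$, $\Gamma\ge1$, $\eta\in[0,\frac1{16}]$, $d\ge1$, and $\varepsilon_n\le1$. Let $\Pi$ contain all policies. There is a family as above such that, for every learner $\hat\pi$ based on $n$ i.i.d. observations, some member satisfies*
$$\mathbb E\,V_\Gamma(\hat\pi)-v\big((1+\eta)^2\Gamma\big)\ \ge\ 2^{-13}\min\{\sqrt{\varepsilon_n},\ \varepsilon_n/\eta\}.$$

*Proof.* See Supplement B.6. ∎

### 4.4 Extension to policy improvement

Let $\pi_0$ be a baseline policy. The regret bound of Hess et al. differs from $V_\Gamma(\pi)$ by a term that does not involve $\pi$. It therefore has the same minimizers and the same excess.

A tighter regret bound, in the spirit of Kallus & Zhou (2021), cancels the treatments on which the two policies agree:
$$\bar R_\Gamma(\pi)=\mathbb E\sum_a\big[(\pi-\pi_0)_+\,Q_\Gamma-(\pi_0-\pi)_+\,Q^-_\Gamma\big](a,X).$$
Here $Q_\Gamma^-$ is the sharp lower bound, so that $1-Q^-_\Gamma$ is (1) for the outcome $1-Y$.

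**Corollary 4.7.** *With $\bar R_\Gamma$ in place of $V_\Gamma$, we have $\mathcal T(r)\le2(r-1-\log r)$ and $\mathcal E_m\le2/\big(1+m\coth(L/(2m))\big)$.*

*Proof.* See Supplement B.7. ∎

## 5 Numerical illustration

The numbers below evaluate our formulas; they are not simulations.

**Menus:** We use the range $[1,100]$ from the robustness analysis of Hess et al.

| Worst-case menu error | $m=5$ | $m=10$ | $m=20$ |
|---|---|---|---|
| Best menu, $K=2$ (exact) | 0.054 | 0.016 | 0.0045 |
| Best menu, any $K$ (upper bound) | 0.079 | 0.022 | 0.0057 |
| Grid fixed in advance (lower bound) | 0.120 | 0.075 | 0.043 |

To guarantee an excess of at most 1% of the outcome range, exactly 14 policies are needed for two treatments, and 16 suffice for any number of treatments. A fixed grid needs at least 96.

**Direction of the error:** Overstating $\Gamma$ tenfold has worst-case total price $1.40$. Understating it tenfold has worst-case total price $1.11$ for $K=2$, $3.32$ for $K=4$, and $6.70$ for $K\ge11$.

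**Conclusion:** A wrong sensitivity parameter moves the bound at first order. On average over $\log\Gamma$, it harms the policy only at second order, and a short menu serves every $\Gamma$ in a wide range. These guarantees concern bounded outcomes and the worst-case value. The extremal instances in Sections 4.1 and 4.2 use small propensities, so a fixed overlap constant may allow smaller constants.

## References

Akerlof, G. and Yellen, J. (1985). Can small deviations from rationality make significant differences to economic equilibria? *American Economic Review*.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*.

Dorn, J., Guo, K., and Kallus, N. (2024). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. *JASA*.

Duchi, J. and Namkoong, H. (2019). Variance-based regularization with convex objectives. *JMLR*.

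Foster, D. and Krishnamurthy, A. (2021). Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*.

Frauen, D., Melnychuk, V., and Feuerriegel, S. (2023). Sharp bounds for generalized causal sensitivity analysis. *NeurIPS*.

Giesen, J., Müller, J., Laue, S., and Swiercy, S. (2012). Approximating concavely parameterized optimization problems. *NeurIPS*.

Gupta, S., Moondra, J., and Singh, M. (2023). Which $L_p$ norm is the fairest? Approximations for fair facility location across all "p". *EC*.

Hess, K., Frauen, D., Melnychuk, V., and Feuerriegel, S. (2026). Efficient and sharp off-policy learning under unobserved confounding. *ICLR*. arXiv:2502.13022.

Jin, Z., et al. (2025). Policy learning under unobserved confounding: A robust and efficient approach. arXiv:2507.20550.

Kallus, N. and Zhou, A. (2021). Minimax-optimal policy learning under unobserved confounding. *Management Science*.

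Magnanti, T. and Stratila, D. (2004). Separable concave optimization approximately equals piecewise linear optimization. *IPCO*.

Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. *ICML*.

Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*.

Wang, K., Kallus, N., and Sun, W. (2023). Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*.

Wang, K., Oertell, O., Agarwal, A., Kallus, N., and Sun, W. (2024). More benefits of being distributional: Second-order bounds for reinforcement learning. *ICML*.

## A Extended related work

**Second-order losses:** In smooth problems, the envelope theorem implies that small mistakes have second-order cost (Akerlof & Yellen, 1985). Theorem 4.2 is a global version for policy paths that may jump. Algorithm 1 is a two-round variant of the tangent-refinement idea in Rote (1992).

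**Statistical tools:** Hellinger-type errors yield first- and second-order bounds in Foster & Krishnamurthy (2021) and Wang et al. (2024). Duchi & Namkoong (2019) use an ambiguity set to absorb sampling error. Theorem 4.5 applies these ideas to the parameter $\Gamma$. The factor $\sqrt\Gamma$ is the familiar scaling for conditional value at risk (Wang et al., 2023). Theorem 4.6 uses Assouad's hypercube method.

## B Proofs

### B.1 Preliminaries and the price at a single pair

For $0\le\Gamma<1$, set $g_\Gamma(t)=\Gamma t$. This extends $V_\Gamma$ and $v$ to $[0,\infty)$ and serves only as a proof device. Primes denote right derivatives.

Let $\lambda$ be the measure $(1-e(a,x))\,dp(x)\,dy$ on triples $(x,a,y)$, with counting measure on $a$. Its total mass is $k$, and
$$V_\Gamma(\pi)=V_0(\pi)+\int\pi\,g_\Gamma(S)\,d\lambda. \tag{6}$$

**Lemma B.1.**

*(a) The functions $\Gamma\mapsto V_\Gamma(\pi)$ and $v$ are concave, nondecreasing, and 1-Lipschitz from $[0,\infty)$ to $[0,1]$.*

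*(b) For $1\le s<s'$ and all $t$, we have $0\le g_{s'}(t)-g_s(t)\le(s'-s)/(1+s')$.*

*(c) If $\pi$ is optimal at $\Gamma$ and $v$ is differentiable at $\Gamma$, then $\partial V_\Gamma(\pi)=v'(\Gamma)$.*

*(d) Let $\pi,\tilde\pi$ be optimal at $\gamma<\tilde\gamma$, respectively. Let $\iota,\tilde\iota$ be the values at $0$ of their right tangents at these points. Then $0\le\iota\le\tilde\iota\le v(\tilde\gamma)$ and*
$$\tilde\gamma\,\mathrm{ex}_\gamma(\tilde\pi)+\gamma\,\mathrm{ex}_{\tilde\gamma}(\pi)\le(\tilde\gamma-\gamma)(\tilde\iota-\iota).$$

*Proof.* (a) On $[1,\infty)$, the map $\Gamma\mapsto g_\Gamma(t)$ is a minimum of two concave nondecreasing functions. It is at most $\Gamma t$, with equality at $1$, so its right slope at $1$ is at most $t$. The extension thus has all the stated properties. Averages and infima preserve them.

(b) For $t\le1/(1+s')$, the difference is $(s'-s)t$. For larger $t$ it decreases, because the slope of $g_{s'}$ in $t$ is $1/s'$ and that of $g_s$ is at least $1/s$.

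(c) The right tangent of $V_\cdot(\pi)$ at $\Gamma$ lies above $V_\cdot(\pi)\ge v$ and touches $v$ at $\Gamma$.

(d) Let $f$ be the second tangent minus the first. Then $f(\gamma)\ge\mathrm{ex}_\gamma(\tilde\pi)$ and $-f(\tilde\gamma)\ge\mathrm{ex}_{\tilde\gamma}(\pi)$. Since $f$ is affine,
$$(\tilde\gamma-\gamma)f(0)=\tilde\gamma f(\gamma)-\gamma f(\tilde\gamma).$$
This gives the inequality and $\iota\le\tilde\iota$. Finally, $\iota\ge V_0(\pi)\ge0$, and $\tilde\iota\le v(\tilde\gamma)$ because slopes are nonnegative. ∎

**Switches.** For $1\le\gamma\le s$, a *switch* $(\gamma,s)$ is the following covariate stratum. Treatment 1 has propensity $\xi\in(0,1)$ and a Bernoulli outcome with mean $1/(1+s)$. Every other treatment has the constant outcome $Q_\gamma(1)$. The difference $Q_\Gamma(1)-Q_\Gamma(0)$ is strictly increasing on $[1,\infty)$, and
$$Q_\Gamma(1)-Q_\Gamma(0)=(1-\xi)\frac{\Gamma-\gamma}{1+s}\qquad(1\le\Gamma\le s). \tag{7}$$
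In instances built from switches, $X$ is the stratum label and $\Pi$ consists of all deterministic policies with values in $\{0,1\}$.

**Proof of Proposition 4.1.** The two nonnegative excesses sum to
$$[V_{s'}(\pi_s)-V_s(\pi_s)]-[V_{s'}(\pi_{s'})-V_s(\pi_{s'})].$$
By Lemma B.1(b), this is at most $(s'-s)/(1+s')$. For the converse, take one switch $(\gamma,s')$ with $\xi\to0$, and let $\gamma\uparrow s'$ or $\gamma\downarrow s$. ∎

### B.2 The total price

**Upper bound.** Let $R=v(\infty)-v(0)\in[0,1]$. For $w>0$, we have $\int_0^\infty v'(w\Gamma)\,d\Gamma=R/w$. By concavity and Lemma B.1(c), for almost every $\Gamma$,
$$\frac{\mathrm{ex}_{r\Gamma}(\pi_\Gamma)}\Gamma\le\int_1^r\big[v'(\Gamma)-v'(w\Gamma)\big]\,dw .$$
The right side is nonnegative for all $\Gamma>0$, also when $r<1$. Integrating over $(0,\infty)$ gives
$$\mathcal T(r)\le R\,(r-1-\log r). \tag{8}$$
This settles the upper bound for $r\le1$.

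Now let $r>1$ and $T(\Gamma)=\int g_\Gamma(S)\,d\lambda$. This function is concave, with $T(0)=0$ and $T\le k$. By (6), $T-V_\cdot(\pi)$ is nondecreasing for every $\pi$. Taking a supremum shows that $T-v$ is nondecreasing too. Hence $\partial V_\cdot(\pi)\le T'$ and $v'\le T'$. For almost every $\Gamma$, it follows that
$$\frac{\mathrm{ex}_{r\Gamma}(\pi_\Gamma)}\Gamma\le\int_1^r\Big[\min\{v'(\Gamma),T'(w\Gamma)\}-v'(w\Gamma)\Big]\,dw.$$
The integrand is nonnegative for all $\Gamma>0$. Tonelli's theorem yields
$$\mathcal T(r)\le F(R):=\int_1^r\Big[\min\Big\{R,\frac kw\Big\}-\frac Rw\Big]\,dw.$$
Direct integration gives
$$F(R)=\begin{cases}R(r-1-\log r), & rR\le k,\\ k+k\log(rR/k)-R(1+\log r), & rR\ge k.\end{cases}$$
The function $F$ is concave. Its maximum on $[0,1]$ is at $R=\min\{1,k/(1+\log r)\}$ and equals $\Phi_K(r)$.

**Lower bound for $r<1$.** Take one switch $(M,M)$ with $M\ge1/r$. Treatment 0 is optimal for $\Gamma>M$. By (7),
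$$\mathcal T(r)\ge(1-\xi)\int_M^{M/r}\frac{M-r\Gamma}{1+M}\,\frac{d\Gamma}\Gamma=\frac{(1-\xi)M}{1+M}\,(r-1-\log r).$$
Let $\xi\to0$ and $M\to\infty$.

**Lower bound for $r>1$.** Fix $R\in(0,1)$ and put $\theta=R/k<1/k$. We construct instances whose total price is at least $F(R)$ in the limit. Choose $j_0$ such that
$$(j-1-k)/k\ge\theta(j+1)\quad\text{for all }j\ge j_0. \tag{9}$$
Then choose an integer $N>j_0$ with $N(1/k-\theta)\ge1$.

*Distribution.* Let $X$ be uniform on $[0,1]$, divided into $N$ equal intervals. A *cell* is a pair consisting of an interval $b\in\{1,\dots,N\}$ and a treatment $a\in\{1,\dots,k\}$. Its index is $l=(a-1)N+b$. For a large $M$, cell $l$ has propensity $1/M$ and a Bernoulli outcome with mean $M^{-l}$. Treatment 0 has the remaining propensity and outcome $0$.

*Policies.* For $j_0\le i\le kN$, policy $\pi^i$ gives the treatment of cell $l$ to a fraction $p_{il}$ of that cell's interval. It gives treatment 0 to everyone else. The fractions are as follows.

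- We set $p_{ii}=1$, and $p_{il}=0$ for the other cells on the interval of cell $i$.
- The remaining cells with $l>i$ receive $1/k$.
- The remaining cells with $l<i$ receive $1/k$ each, in increasing order, until their total is $\theta i$. The last of these may receive less, and later ones receive $0$. By (9), there are enough cells.

On each interval the fractions sum to at most one, so $\pi^i$ can be taken deterministic. Let $\Pi$ be the set of these policies.

*Values.* Fix $j_0\le j<kN$ and $u>0$, and set $\Gamma=uM^j$. As $M\to\infty$, the bound (1) of cell $l$ tends to $1$ if $l<j$, to $\min\{u,1\}$ if $l=j$, and to $0$ if $l>j$. Hence
$$N\,V_\Gamma(\pi^i)\to W_i(u)=\sum_{l<j}p_{il}+p_{ij}\min\{u,1\}.$$
By construction and (9),
$$W_j(u)=\theta j+\min\{u,1\},\qquad W_{j+1}(u)=\theta(j+1),\qquad W_i(u)\ge\theta(j+1)\quad(i>j).$$
Now let $i<j$ and $u<\theta$. At most $k-1$ later cells share the interval of cell $i$, and their indices are at least $i+N$. Therefore
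$$W_i(u)\ge\theta i+1+\frac{j-i-1+u}{k}-\frac{k-1}k\,\mathbf 1\{j-i\ge N\}.$$
Subtracting $W_j(u)$ gives
$$W_i(u)-W_j(u)\ge(1-u)\Big(1-\frac1k\Big)+(j-i)\Big(\frac1k-\theta\Big)-\frac{k-1}k\,\mathbf 1\{j-i\ge N\}>0.$$

Thus, for $u<\theta$ and large $M$, the unique optimal policy at $uM^j$ is $\pi^j$. Comparing it with $\pi^{j+1}$ at $ruM^j$ shows that its excess there has lower limit at least $(\min\{ru,1\}-\theta)/N$.

For large $M$, the windows $(\theta M^j/r,\theta M^j)$ are disjoint subsets of $[1,\infty)$. Fatou's lemma gives
$$\liminf_{M\to\infty}\mathcal T(r)\ge\frac{kN-j_0}N\int_{\theta/r}^\theta\big(\min\{ru,1\}-\theta\big)\frac{du}u=\Big(1-\frac{j_0}{kN}\Big)F(R).$$
Let $N\to\infty$ and take the supremum over $R$. This proves Theorem 4.2. ∎

**Proof of (3).** Put $h=\log\kappa$. The first claim is $\log(1+h)>1-e^{-h}$, which follows by comparing derivatives. For $k\ge2$,
$$\Phi_K(\kappa)\ge\int_1^\kappa\min\{w-1,1\}\frac{dw}w>\int_1^\kappa\Big(1-\frac1w\Big)\frac{dw}w=\Phi_K(1/\kappa).\qquad∎$$

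### B.3 Optimal menus

By Lemma B.1(a), the curves $V_\cdot(\pi)$ form a totally bounded set in the supremum norm on $[\Gamma_-,\Gamma_+]$. A menu for a finite $\epsilon$-net is a menu for $\Pi$ with error larger by at most $\epsilon$. For the upper bounds, we may therefore assume that $\Pi$ is finite.

**Lemma B.2.** *Let $0<\varepsilon<\mathcal E_m$. The range contains $m$ intervals with disjoint interiors, each with the following property. If the interval is $[s,s']$, there are $\gamma\in(s,s')$ and policies $\pi^\leftarrow,\pi^\to$, both optimal at $\gamma$, such that $\mathrm{ex}_s(\pi^\leftarrow)\ge\varepsilon$ and $\mathrm{ex}_{s'}(\pi^\to)\ge\varepsilon$.*

*Proof.* The function $E(b,b')=\min_\pi\max_{\Gamma\in[b,b']}\mathrm{ex}_\Gamma(\pi)$ is continuous and vanishes for $b=b'$. Put $b_0=\Gamma_-$. Let $b_j\le\Gamma_+$ be the first point with $E(b_{j-1},b_j)=\varepsilon$. These points exist for all $j\le m$, since otherwise at most $m$ policies would serve the range with error $\varepsilon$.

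Fix $j$. Every policy has excess at least $\varepsilon$ somewhere in $[b_{j-1},b_j]$. Let $C^\to$ be the set of $\gamma$ in this interval at which some optimal policy has such a point to the right of $\gamma$. Define $C^\leftarrow$ likewise.

Both sets are closed, because $\Pi$ is finite and $\varepsilon>0$. They cover the interval, with $b_{j-1}\in C^\to$ and $b_j\in C^\leftarrow$. By connectedness, they have a common point. ∎

The next lemma limits the number of such intervals. It uses the exact form of $g_\Gamma$.

**Lemma B.3.** *Let $1\le s_0<\gamma_1<s_1<\dots<\gamma_J<s_J$, and let $\pi_j^\leftarrow,\pi_j^\to$ be optimal at $\gamma_j$. Then*
$$\sum_{j=1}^J\frac{1+s_j}{s_j-s_{j-1}}\Big[\mathrm{ex}_{s_{j-1}}(\pi_j^\leftarrow)+\mathrm{ex}_{s_j}(\pi_j^\to)\Big]\le K-1.$$

*Proof.* For an interval $I=[p,q]$, let $\sigma_I(\pi)$ and $\sigma_I(v)$ be the average slopes of $V_\cdot(\pi)$ and $v$ on $I$. If $\pi$ is optimal at $p$, then $\sigma_I(\pi)\ge\sigma_I(v)$. If it is optimal at $q$, the inequality is reversed. Define
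$$u_I(t)=(1+q)\frac{g_q(t)-g_p(t)}{q-p},\qquad U_I(\pi)=(1+q)\,\sigma_I(\pi)=\int\pi\,u_I(S)\,d\lambda.$$
By Lemma B.1(b), $0\le u_I\le1$.

*Step 1: one summand.* Drop the index, and write $I=[s,s']$, $I^-=[s,\gamma]$, and $I^+=[\gamma,s']$. The sum of the two excesses is
$$\Big[|I^-|\,\sigma_{I^-}(v)+|I^+|\,\sigma_{I^+}(\pi^\to)\Big]-\Big[|I^-|\,\sigma_{I^-}(\pi^\leftarrow)+|I^+|\,\sigma_{I^+}(v)\Big].$$
Concavity and optimality give
$$\sigma_{I^-}(\pi^\leftarrow)\ge\sigma_{I^+}(\pi^\leftarrow)\ge\sigma_{I^+}(v)\ge\sigma_{I^+}(\pi_{s'}).$$
So the second bracket is at least $|I|\,\sigma_{I^+}(\pi_{s'})$. The first bracket equals
$$|I|\,\sigma_I(\pi^\to)+|I^-|\big(\sigma_{I^-}(v)-\sigma_{I^-}(\pi^\to)\big).$$
The last difference lies between $0$ and $\sigma_{I^-}(\pi_s)-\sigma_{I^-}(\pi^\to)$. Also, $(1+s')|I^-|/|I|\le1+\gamma$, because $|I^-|\le1+\gamma$. The summand is therefore at most
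$$U_{I^-}(\pi_s)+U_I(\pi^\to)-U_{I^-}(\pi^\to)-U_{I^+}(\pi_{s'}).$$

*Step 2: summation.* Sum over $j$, drop the last negative term, and pair the terms that involve the same policy. Since $0\le\pi\le1$, the total is at most $\int Z(S)\,d\lambda$, where
$$Z=u_{I_1^-}+\sum_{j=1}^J\big(u_{I_j}-u_{I_j^-}\big)_++\sum_{j=1}^{J-1}\big(u_{I_{j+1}^-}-u_{I_j^+}\big)_+.$$
As $\lambda$ has mass $K-1$, it remains to show that $Z(t)\le1$ for every $t$.

*Step 3: the bound on $Z$.* Each positive part has the form $(u_{[p',q']}-u_{[p,q]})_+$. Here $p'\in\{p,q\}$, and $q<q'$ are consecutive members of the list $\gamma_1,s_1,\dots,\gamma_J,s_J$.

If $(1+q)t\le1$, then $u_{[p,q]}(t)=(1+q)t$, whatever $p$ is. If $(1+q)t>1$, then
$$u_{[p,q]}(t)=C_p\frac{1+q}{q-p}+\frac{1-t}p\Big(1+\frac1q\Big),\qquad C_p=1-\frac{1-t}p-g_p(t)\ge0.$$
This expression is nonincreasing in $q$, so $u_{[p,q']}\le u_{[p,q]}$. Moreover, $C_q=0$, so $u_{[q,q']}=\frac{1-t}q(1+\frac1{q'})\le u_{[p,q]}$. Thus every positive part with $(1+q)t>1$ vanishes.

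If no member of the list satisfies $(1+q)t\le1$, then $Z=u_{I_1^-}\le1$. Otherwise, let $q$ be the last member that does. The terms ending at or before $q$ telescope to $(1+q)t$. At most one further term is nonzero, and it has the form $(u_{I'}-(1+q)t)_+$. Hence $Z\le\max\{(1+q)t,u_{I'}\}\le1$. ∎

**Proof of Theorem 4.3(i).** Let $0<\varepsilon<\mathcal E_m$. Apply Lemma B.3 to the intervals of Lemma B.2. Gaps between them can be filled with further intervals, whose summands are nonnegative.

For the $j$th interval $[s,s']$, put $\tau_j=\log\frac{1+s'}{1+s}$. Then $\sum_j\tau_j\le\log(1/\rho)$. Since $\tau\mapsto1/(1-e^{-\tau})$ is convex and decreasing,
$$1\ge2\varepsilon\sum_{j=1}^m\frac1{1-e^{-\tau_j}}\ge\frac{2\varepsilon m}{1-\rho^{1/m}}.$$
This proves the upper bound.

For the converse, define $1+s_j=(1+\Gamma_-)\rho^{-j/m}$ for $j=0,\dots,m$. Take $m$ equally likely switches $\big((s_{j-1}+s_j)/2,\,s_j\big)$. At $\Gamma=s_i$, treatment 1 is better exactly in the strata $j>i$. By (7) and monotonicity, the two treatments differ by at least $(1-\xi)(1-\rho^{1/m})/2$ in every stratum.

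The $m+1$ optimal policies at $s_0,\dots,s_m$ are distinct, so every menu misses one. At the corresponding point, each policy in the menu errs on a stratum of mass $1/m$. Letting $\xi\to0$ gives the lower bound. This construction works for every $K$. ∎

**Proof of Theorem 4.3(ii).** Let $0<\varepsilon<\mathcal E_m$. Take an interval $[s,s']$ from Lemma B.2, and put $B=\iota(s')-\iota(s)$. By Lemma B.1(d), the intercepts of $\pi^\leftarrow$ and $\pi^\to$ at $\gamma$ lie in $[\iota(s),\iota(s')]$, and
$$\varepsilon\le B\min\Big\{1-\frac s\gamma,\ \frac{s'}\gamma-1\Big\}\le B\,\frac{s'-s}{s'+s}=B\tanh\Big(\frac12\log\frac{s'}s\Big).$$
At the right end $s'$ of the last interval, we have
$$\iota(s')\le v(s')\le V_{s'}(\pi^\to)-\varepsilon\le1-\varepsilon.$$
The $m$ values of $B$ therefore sum to at most $1-\varepsilon$. Since $\coth$ is convex and decreasing on $(0,\infty)$, we obtain $\varepsilon\,m\coth(L/(2m))\le1-\varepsilon$. This is the upper bound.

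For optimality, let $\varepsilon$ equal the bound and put $B=\varepsilon\coth(L/(2m))$, so that $mB=1-\varepsilon$. Define
$$s_j=e^{jL/m},\qquad \gamma_j=\frac{s_{j-1}+s_j}2,\qquad b_i=\sum_{j=i+1}^m\frac B{\gamma_j},\qquad \ell_i(u)=iB+b_iu.$$
Use treatments $0,\dots,m$, no covariates, deterministic policies, and the range $[M,Me^L]$. Treatment $i$ has outcome $1$ with probability $b_i/((1-iB)M)$ and outcome $iB$ otherwise. Each treatment $i<m$ has propensity $1/M$. Then $Q_{uM}(i)\to\min\{\ell_i(u),1\}$ as $M\to\infty$.

We have $\ell_i(s_j)-\ell_{i-1}(s_j)=B(1-s_j/\gamma_i)$. This is at most $-\varepsilon$ for $i\le j$ and at least $\varepsilon$ for $i>j$. Also, $\ell_j(s_j)\le\ell_m(s_j)=1-\varepsilon$. In the limit, every treatment other than $j$ thus has excess at least $\varepsilon$ at $Ms_j$. A menu omits one of the $m+1$ treatments, so $\liminf_M\mathcal E_m\ge\varepsilon$.

Finally, $\Gamma/(1+\Gamma)^2$ decreases on $[1,\infty)$, so $e^{-L}\ge\rho^2$. With $z=\rho^{1/m}$, the bound in (ii) is at most $\frac{1-z^2}{m(1+z^2)}$. Its ratio to the lower bound from (i) is at most $2(1+z)/(1+z^2)\le1+\sqrt2$. ∎

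### B.4 Two rounds and fixed grids

By Lemma B.1(d), $\iota$ is nondecreasing with values in $[0,1]$. The second round therefore adds $\sum_j(n_j-1)\le m$ values. For $\Gamma\in[\Gamma_{j-1},\Gamma_j]$, the same lemma gives
$$\mathrm{ex}_\Gamma(\pi_{\Gamma'})\le\Big(1-\frac\Gamma{\Gamma'}\Big)\big(\iota(\Gamma_j)-\iota(\Gamma_{j-1})\big)\le\frac L{mn_j}\cdot\frac{n_j}m=\frac L{m^2}.$$

Given $m$ fixed values, the range contains an interval $[s,s']$ with none of them in its interior and with $(1+s)/(1+s')\le\rho^{1/(m+1)}$. Take two equally likely switches $(\gamma_1,s')$ and $(\gamma_2,s')$, where $s<\gamma_1<\gamma_2<s'$. Every trained policy gives the same treatment to both strata.

Let $\gamma_1\downarrow s$, $\gamma_2\uparrow s'$, and $\xi\to0$. By (7), the excess of each such policy at $(s+s')/2$ tends to $\frac{s'-s}{4(1+s')}$. ∎

### B.5 Learning guarantees

**Lemma B.4.** *Under the assumptions of Theorem 4.5, every policy satisfies $V_\Gamma(\pi)\le\hat V_{(1+\eta)\Gamma}(\pi)+\Gamma\delta/\eta$. The same holds with $V$ and $\hat V$ exchanged.*

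*Proof.* Fix $(x,a,y)$, and let $h$ be the Hellinger distance between the two conditional laws at $x$. Write $\Gamma'=(1+\eta)\Gamma$, $\bar S=1-S$, $w=(1-e)S$, and $z=(1-e)\bar S$. The integrand of (1) is
$$\min\{eS+\Gamma w,\ \ 1-e\bar S-z/\Gamma\}.$$

For any event, the square roots of its two probabilities differ by at most $h$. Hence
$$\sqrt e\,\big|\sqrt S-\sqrt{\hat S}\big|\le\big|\sqrt{eS}-\sqrt{\hat e\hat S}\big|+\big|\sqrt e-\sqrt{\hat e}\big|\le2h.$$
It follows that $|\sqrt w-\sqrt{\hat w}|\le3h/\sqrt c$, and likewise for $z$.

We now use the elementary inequality
$$\alpha\le(1+\theta)\beta+(1+1/\theta)(\sqrt\alpha-\sqrt\beta)^2\qquad(\alpha,\beta\ge0,\ \theta>0),$$
together with $1-e\ge c$ and $1-\hat e\ge c$. The choices $\theta=\eta/2$ and $\theta=c\eta/2$ give
$$w\le\Big(1+\frac\eta2\Big)\hat w+\frac{27h^2}{c\eta},\qquad eS\le\hat e\hat S+\frac\eta2\hat w+\frac{3h^2}{c\eta}.$$
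Thus $eS+\Gamma w\le\hat e\hat S+\Gamma'\hat w+30\Gamma h^2/(c\eta)$.

The choices $\theta=\eta/2$ and $\theta=c\eta/(2\Gamma')$ give
$$\hat z\le\Big(1+\frac\eta2\Big)z+\frac{27h^2}{c\eta},\qquad \hat e\hat{\bar S}\le e\bar S+\frac{\eta z}{2\Gamma'}+\frac{5\Gamma h^2}{c\eta}.$$
Thus $\hat e\hat{\bar S}+\hat z/\Gamma'\le e\bar S+z/\Gamma+32\Gamma h^2/(c\eta)$.

Each term of the minimum therefore exceeds its estimated version at $\Gamma'$ by at most $32\Gamma h^2/(c\eta)$. Integrating over $y$, $\pi(\cdot\mid x)$, and $x$ proves the claim. The assumptions are symmetric in $p$ and $\hat p$. ∎

**Proof of Theorem 4.5.** Two applications of Lemma B.4 give
$$V_\Gamma(\hat\pi_{(1+\eta)\Gamma})\le\hat v((1+\eta)\Gamma)+\frac{\Gamma\delta}\eta\le v((1+\eta)^2\Gamma)+\frac{(2+\eta)\Gamma\delta}\eta.$$
This proves the first bound in (4).

Next, let $b(\Gamma)=\Gamma\big(v'(\Gamma)+\partial\hat V_\Gamma(\pi)|_{\pi=\hat\pi_\Gamma}\big)$. By Lemma B.1(a) and (c), we have $b\le2$ and $\int_1^\infty b\,d\Gamma/\Gamma\le2$. Lemma B.4 and concavity give
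$$\mathrm{ex}_\Gamma(\hat\pi_\Gamma)\le\big[\hat V_{(1+\eta)\Gamma}(\hat\pi_\Gamma)-\hat v(\Gamma)\big]+\big[v((1+\eta)\Gamma)-v(\Gamma)\big]+\frac{2\Gamma\delta}\eta\le\eta\,b(\Gamma)+\frac{2\Gamma\delta}\eta. \tag{10}$$
If $\Gamma\delta\le1$, take $\eta=\sqrt{\Gamma\delta}$. Otherwise, the second bound in (4) is trivial. The same argument bounds the excess of any $\epsilon$-minimizer of $\hat V_\Gamma$ by $4\sqrt{\Gamma\delta}+\epsilon$.

For (5), take $\eta=\sqrt{2\Gamma\delta/b}$ in (10) if $b\ge2\Gamma\delta$, and $\eta=1$ otherwise. In both cases,
$$\mathrm{ex}_\Gamma(\hat\pi_\Gamma)^2\le8b\,\Gamma\delta+\min\{16\Gamma^2\delta^2,1\}.$$
Against $d\Gamma/\Gamma^2$, the two terms integrate to at most $16\delta$ and $8\delta$.

For the menu, consider each $i\ge0$ with $2^i\delta\le1$. Apply Theorem 4.3(ii) to $\hat V$ on $[2^i,2^{i+1}]$, with $m_i=\lceil(2^i\delta)^{-1/4}\rceil$. The error for $\hat V$ is below $m_i^{-2}\le\sqrt{\Gamma\delta}$, and
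$$\sum_im_i\le\frac{2\,\delta^{-1/4}}{1-2^{-1/4}}\le13\,\delta^{-1/4}.$$
For $\Gamma\delta>1$, any policy suffices. ∎

**The maximum likelihood bound.** Apply Markov's inequality to the square root of the likelihood ratio. A candidate with squared Hellinger error above $u$ has likelihood at least that of the truth with probability at most $e^{-nu/2}$. Hence $\mathbb P(H^2>u)\le2^de^{-nu/2}$, and integration gives the stated bound.

### B.6 Lower bound for learning

Put $\zeta=\max\{16\eta,\sqrt{\varepsilon_n}\}\le1$ and $t=\varepsilon_n/(16\Gamma\zeta^2)\le1/(16\Gamma)$. Let $\mu=(c+(1-c)\Gamma)t$, so that $\Gamma t/2\le\mu\le1$.

Let $X$ be uniform on $\{1,\dots,d\}$. For $\omega\in\{-1,1\}^d$, treatment 1 has propensity $c$ and a Bernoulli outcome with mean $t(1+\omega_x\zeta)$. Treatment 0 has the constant outcome $\mu$. Then $Q_\Gamma(1,x)=\mu(1+\omega_x\zeta)$, so the wrong treatment at $x$ costs $\mu\zeta$.

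If two sign vectors differ in one coordinate, their one-sample laws have squared Hellinger distance at most $4ct\zeta^2/d=1/(4n)$. Their $n$-sample laws thus have total variation distance at most $1/2$. Averaged over $\omega$, every learner therefore puts expected mass at least $1/4$ on the wrong treatment in each stratum. Hence $\mathbb E\,\mathrm{ex}_\Gamma(\hat\pi)\ge\mu\zeta/4$ for some $\omega$.

Since $v$ is concave and nonnegative, and $v(\Gamma)\le\mu$,
$$v((1+\eta)^2\Gamma)\le(1+\eta)^2v(\Gamma)\le v(\Gamma)+3\eta\mu.$$
We conclude that
$$\mathbb EV_\Gamma(\hat\pi)-v((1+\eta)^2\Gamma)\ge\mu\Big(\frac\zeta4-3\eta\Big)\ge\frac{\mu\zeta}{16}\ge\frac{\varepsilon_n}{512\,\zeta}\ge2^{-13}\min\Big\{\sqrt{\varepsilon_n},\frac{\varepsilon_n}\eta\Big\}.\qquad∎$$

### B.7 Policy improvement

Extend $Q_\Gamma$ and $1-Q_\Gamma^-$ to $[0,\infty)$ as in Supplement B.1. The functions $\Gamma\mapsto(1+\bar R_\Gamma(\pi))/2$ then have all the properties in Lemma B.1(a). Parts (c) and (d) of that lemma, Lemma B.2, inequality (8), and the upper bound in Theorem 4.3(ii) use only these properties. Multiplying by two gives Corollary 4.7. ∎
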